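# THE EXACT LIMITS OF EQUILIBRIUM COLLAPSE IN SEQUENTIAL DELEGATED MENU DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An assistant that reveals options over several rounds can try to profit from a user's feedback, but the user can choose that feedback strategically. Under strict preferences, the assistant's equilibrium value is known to collapse to its best non-adaptive value $N$ whenever each user type ends at a single item. We bound the value of every equilibrium. With welfare budget $\epsilon$, if a fraction $\beta$ of users face a random outcome, the gain over $N$ is at most $\beta(1+N/\epsilon)$, and this coefficient is optimal. However large $\beta$ is, the value is at most $1-\epsilon(1-N)^2/(2N)$. This bound is sharp at every attainable $N$, even with two rounds and strict preferences, and we refine it for each number of types. It follows that the worst-case ratio between strategic and truthful feedback is exactly $1+(1-\epsilon^2)/(2\epsilon)$ in either direction. Finally, the users' rankings force all equilibria to collapse if and only if they avoid one pattern on two types and four items.

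## 1 INTRODUCTION

A shopping assistant may show a few products, observe which one the user picks, and then decide what else to show. A user who understands this process will pick the product that leads to the best later options. The assistant may therefore learn a great deal and still earn no more than it would by ignoring the user.

Anonymous (2026) formalizes this interaction as *sequential delegated menu design* and proves an equilibrium collapse theorem (Theorem 5.3 there). With strict preferences and reachable menus, an equilibrium that gives each type one terminal item has exactly the best non-adaptive value. This hypothesis, called *outcome determinacy*, is demanding: it can hold only if a single menu is optimal among all welfare-feasible menu lotteries. That paper extends collapse to a variant with public randomization and gives two counterexamples in the original game. Its only general upper bound is the first-best value.

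We ask how far from collapse an arbitrary equilibrium can be, and answer in four parts.

**(1) Robust collapse (Section 3).** We replace outcome determinacy by an inequality that holds for all equilibria. The collapse theorem is its zero-error case, and the coefficient on the mass of indeterminate types is optimal.

**(2) The exact range of equilibrium values (Sections 4.1–4.2).** For every budget and number of types, we determine all possible pairs of non-adaptive and best-equilibrium values. When the number of types is unrestricted, requiring strict preferences leaves the closure of this set unchanged.

**(3) Strategic versus truthful feedback (Section 4.3).** We compute the worst-case ratio in both directions. Previously, strategic feedback was known to win by a factor $33/29\approx1.14$ in an example with $\epsilon=11/80$. At that budget the exact worst case is about $4.57$, and it diverges as $\epsilon\to0$.

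**(4) Collapse from rankings alone (Section 5).** We characterize the profiles of rankings under which every equilibrium collapses, however the assistant randomizes.

**Related work.** The model, the babbling lower bound, and the argument from imitation to self-selection are due to Anonymous (2026). Two other literatures are close.

*Assortments, personalization, and lotteries.* Our general upper bound uses menus obtained by deleting low-payoff items. This idea comes from revenue-ordered assortments (Talluri & van Ryzin, 2004; Berbeglia & Joret, 2020), which have also been compared with personalized offers (Gallego & Berbeglia, 2021). Ma (2023) studies when ordinally incentive-compatible lotteries outperform assortments, and Kováč & Mylovanov (2009) compare stochastic with deterministic delegation. Those designers can commit. Our assistant has a welfare budget, and each lottery it uses must be a best response.

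*Cheap talk.* Intermediate reports are costless messages in the sense of Crawford & Sobel (1982). Babichenko et al. (2024) show that deciding whether a receiver can improve on babbling is NP-complete in general finite games. Barton (2024) studies senders who share a ranking but differ in risk attitude, a device that one of our constructions also uses. We obtain exact worst-case gains in a game where the messages are items that remain available to the user.

## 2 PRELIMINARIES

**Items and types.** The item set $X$ is finite. The assistant's payoff $v:X\to[0,1]$ has minimum $0$ and maximum $1$. The user has a private type $\eta$, drawn from a prior $p$ with support size $K$, and a utility $U_\eta:X\to[0,1]$. The *regret* of item $x$ is $r_\eta(x)=\max_yU_\eta(y)-U_\eta(x)$. We specify instances by their regrets. Any functions $r_\eta:X\to[0,1]$ with minimum zero arise in the additive model of Anonymous (2026) with a single feature.

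**Interaction.** In each of $T$ rounds, the assistant adds at most $k$ items to the menu, adding at least one in the first round. The user then reports an item from the accumulated menu. At the end, the user chooses a utility-maximizing item from that menu, with ties broken by a fixed priority order on $X$. For a nonempty menu $A$, let $P(A)$ and $R(A)$ be the prior expectations of the payoff and regret of this choice. The assistant's expected regret may not exceed a budget $\epsilon\in(0,1)$.

**Equilibrium.** By an *equilibrium* we mean a welfare-feasible strategic assessment (Anonymous, 2026, Definition F.5). It consists of an assistant policy, a reporting rule, and off-path beliefs. Strategies may be mixed and depend on the round, the menu, and the posterior. Reports may also depend on the type and the newly added items. Four conditions are required:

1. Expected regret is at most $\epsilon$.
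2. With the reporting rule and beliefs fixed, no policy that meets the budget earns more.
3. Reports are optimal at every reporting decision, on or off path.
4. Beliefs follow Bayes' rule after reports of positive probability.

**Benchmarks.** Let $N$ be the best value of a lottery over reachable menus that meets the budget. Let $V^{\max}$ be the supremum of equilibrium values. Let $\mathrm{OPT}$ be the best feasible value when the user always reports its favorite available item. The *first-best value* $\mathrm{FB}$ is the best feasible value when each type can be directly assigned a lottery over items.

We use three facts from Anonymous (2026).

- **(F1)** The least equilibrium value is $N$, and $\mathrm{OPT}\ge N$ (Theorems 5.1 and 5.2).
- **(F2)** In equilibrium, no type gains by switching to another type's reporting rule from any point onward (Lemma F.5 and condition 3).
- **(F3)** Both $V^{\max}$ and $\mathrm{OPT}$ are at most $\mathrm{FB}$ (Proposition C.1).

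**Assumptions.** Throughout, we assume $kT\ge\min\{K,|X|\}$. We impose the following conditions only where stated.

- **(A1)** *Strict preferences:* each $U_\eta$ is injective.
- **(A2)** *Unrestricted slates:* $k\ge|X|$.

## 3 ROBUST EQUILIBRIUM COLLAPSE

An equilibrium can depart from outcome determinacy in two ways. Some types may face substantial randomness, and the others may face a little. We measure both.

**Definition 3.1 (Approximate determinacy).** *In a given equilibrium, a type is $\delta$-determinate if it receives some fixed terminal item with probability at least $1-\delta$. Let $\beta_\delta$ be the prior mass of the remaining types.*

**Theorem 3.1 (Robust collapse).** *Assume (A1), and let $\Delta>0$ be the smallest utility gap between two items for any supported type. Every equilibrium, with value $V$, satisfies*
$$N\le V\le N+\delta+\beta_\delta\Big(1+\frac N\epsilon\Big)\qquad\text{for all }0\le\delta<\frac{\Delta}{1+\Delta}.$$

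*Proof sketch.* Imitation shows that each $\delta$-determinate type selects its own likely item from the menu of all such items. Duality prices the amount by which this menu exceeds the budget. See Appendix B.1.

The choice $\delta=0$ is always allowed and gives a bound independent of $\Delta$. Setting also $\beta_0=0$ recovers collapse under outcome determinacy.

**Proposition 3.2 (The coefficient is optimal).** *Fix $\epsilon<z<1$ and $T\ge2$. There is a sequence of instances satisfying (A1) and (A2), with equilibria for which $N\to z$, $\beta_0\to0$, and $(V-N)/\beta_0\to1+z/\epsilon$.*

*Proof sketch.* A rare type can be served by a common menu only at the cost of diverting a frequent type from the assistant's best item. See Appendix B.2.

## 4 THE EXACT VALUE OF STRATEGIC FEEDBACK

We now consider equilibria that may be far from determinate. We bound their value (Section 4.1), show that the bound is exact (Section 4.2), and compare it with truthful feedback (Section 4.3).

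### 4.1 A Bound for Every Equilibrium

Let $\kappa=1-1/K$, with $\kappa=1$ when $K=\infty$. For $z\in[\epsilon,1]$, define
$$\Phi_K(z)=\int_0^1\min\Big\{1,\;z+\frac{\kappa z}{\epsilon}u\Big\}\,du=
\begin{cases}z+\dfrac{\kappa z}{2\epsilon},& z+\kappa z/\epsilon\le1,\\[2mm] 1-\dfrac{\epsilon(1-z)^2}{2\kappa z},&\text{otherwise.}\end{cases}$$
As $K$ grows, $\Phi_K(z)$ increases to $\Phi_\infty(z)=1-\epsilon(1-z)^2/(2z)$.

**Theorem 4.1 (Universal value bound).** *In every instance, $N\ge\epsilon$ and $\mathrm{FB}\le\Phi_K(N)$. Consequently, $\mathrm{OPT}$ and all equilibrium values lie in $[N,\Phi_K(N)]$.*

*Proof sketch.* Sort the types by the payoff of their assigned items. Deleting the lowest items raises regret by at most the mass of their owners. Since the resulting menus are non-adaptive, payoffs can rise only at a limited rate along this order. See Appendix C.1.

### 4.2 Attaining the Bound

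Theorem 4.1 ignores incentives, so one might expect equilibrium conditions to force a smaller bound. They do not, even when truthful feedback is worthless.

**Theorem 4.2 (Exact range).** *Fix $\epsilon\in(0,1)$ and $T\ge2$, and consider instances satisfying (A2).*

**(i)** *For each finite $K\ge2$, the pairs $(N,V^{\max})$ arising with at most $K$ types form exactly the set*
$$\{(z,w):\epsilon\le z\le w\le\Phi_K(z)\}.$$
*Every such pair occurs with $\mathrm{OPT}=N$.*

**(ii)** *If $\epsilon\le z\le w\le\Phi_\infty(z)$, there are instances satisfying (A1) with $N\to z$, $\mathrm{OPT}\to z$, and $V^{\max}\to w$. They have best equilibria in which every type is $\delta$-determinate, with $\delta\to0$.*

**(iii)** *For each finite $K\ge2$ and $\epsilon<z<1$, there are instances with $K$ types sharing one strict ranking such that $V^{\max}\to\Phi_K(z)$ and*
$$z-o(1)\le N=\mathrm{OPT}\le\frac{z}{1-\epsilon}+o(1).$$
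*If $K=2$, then $N\to z$.*

*Proof sketch.* For (i), each type tolerates assistant payoffs up to its own threshold and reports that threshold using dominated items. For (ii), we split items into copies and types into subtypes. Each subtype dislikes a different copy, so randomizing over copies deters all subtypes from imitation, whereas any fixed copy deters few. For (iii), a small chance of the users' favorite item rewards higher reports. See Appendix C.2.

The construction in (i) uses a deterministic assistant when $w>z$. Thus, without strict preferences, collapse under outcome determinacy can fail by the largest possible amount. Part (ii) shows that the restriction on $\delta$ in Theorem 3.1 cannot be removed.

### 4.3 Strategic versus Truthful Feedback

The ratio $\mathrm{OPT}/N$ compares truthful feedback with the worst equilibrium. Anonymous (2026) calls it the Price of Truthful Feedback and shows that it can equal $(1+\epsilon)^2/(4\epsilon)$ for $\epsilon<1/4$. We determine its worst case and that of the reverse comparison.

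**Corollary 4.3 (Exact ratios).** *Fix $\epsilon\in(0,1)$ and $2\le K\le\infty$. Over instances with at most $K$ types, each of*
$$V^{\max}/N,\qquad V^{\max}/\mathrm{OPT},\qquad \mathrm{OPT}/N$$
*has supremum $\Gamma_K=\Phi_K(\epsilon)/\epsilon$. In particular,*
$$\Gamma_K=1+\frac{K-1}{2K\epsilon}\quad\text{if }\epsilon\le\frac1K,\qquad\qquad\Gamma_\infty=1+\frac{1-\epsilon^2}{2\epsilon}.$$
*Under (A1), the first two suprema equal $\Gamma_K$ for $K\in\{2,\infty\}$ and are at least $(1-\epsilon)\Gamma_K$ otherwise. For $K=\infty$ and $\epsilon\le\sqrt2-1$, with or without (A1),*
$$\sup\,(V^{\max}-N)=\sup\,(V^{\max}-\mathrm{OPT})=1+\epsilon-\sqrt{\epsilon(2+\epsilon)}.$$

*Proof sketch.* Optimize over $z$ in Theorem 4.2. For the third ratio, perturb the dominated items so that truthful reports identify the type. See Appendix C.3.

As $\epsilon\to0$, the advantage of strategic over truthful feedback can therefore approach the assistant's entire payoff range.

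## 5 WHEN RANKINGS ALONE FORCE COLLAPSE

Outcome determinacy can be checked only after an equilibrium is known. We next give a condition on the users' rankings that applies to all equilibria at once.

**Definition 5.1 (Conflict).** *A profile of strict rankings has a conflict if there are distinct types $i,j$ and distinct items $a,b,x,y$ such that $i$ ranks $x$ above both $a$ and $b$, while $j$ ranks each of $x$ and $y$ above both $a$ and $b$.*

**Theorem 5.1 (Ordinal characterization of collapse).** *Fix a profile of strict rankings and $T\ge2$, and assume (A2). The following are equivalent:*

**(i)** *for all user utilities inducing these rankings, all assistant payoffs, all priors, and all budgets, every equilibrium has value $N$;*

**(ii)** *the profile has no conflict.*

*Proof sketch.* Communication requires a menu of at least two items. Without a conflict, the ways of improving on that menu are separate across types and can be offered together. With a conflict, we sustain a sure item for one type and a lottery for another that no common menu lottery can match. See Appendix D.

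In particular, under (A1) and (A2), every equilibrium collapses when there are at most three items, or when there are two types with opposite rankings. The four-item counterexample of Anonymous (2026, Proposition F.6) is therefore as small as possible.

## 6 CONCLUSION AND FUTURE WORK

We extended equilibrium collapse to a bound on all equilibria, found the exact worst-case value of strategic feedback, and identified the rankings under which it never helps. Two quantitative questions remain. For a fixed number $K\ge3$ of types with strict preferences, we determine the worst-case ratio only within a factor $1-\epsilon$. Also, Theorem 3.1 has the optimal slope as $\beta_0\to0$, but we do not know the exact tradeoff at intermediate values of $\beta_0$.

## A AUXILIARY RESULTS

### A.1 The Non-Adaptive Benchmark

**Lemma A.1 (Supporting line).** *The value $N$ is unchanged if all nonempty menus are allowed. Moreover, $N\ge\epsilon$, and there are $\ell_0\ge0$ and $0\le s\le N/\epsilon$ with $\ell_0+s\epsilon=N$ and*
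$$P(A)\le\ell_0+sR(A)\qquad\text{for every menu }A.\tag{1}$$

*Proof.* Deleting the items that no supported type chooses preserves all choices, because ties follow a fixed order. At most $\min\{K,|X|\}\le kT$ items remain, so the smaller menu is reachable.

Hence $N$ is the value of a linear program over all menu lotteries, which is feasible because $R(X)=0$. Duality gives $s\ge0$ and $\ell_0$ satisfying (1) and $\ell_0+s\epsilon=N$. Taking $A=X$ gives $\ell_0\ge0$, so $s\le N/\epsilon$.

Finally, offer only the assistant's best item with probability $\epsilon$, and offer $X$ otherwise. This lottery is feasible and earns at least $\epsilon$. □

We also use the following estimate. Suppose that, along a sequence of instances, $P(A)\le cR(A)+o(1)$ uniformly over menus for a constant $c\ge0$, and some menu has $(P,R)\to(z,\epsilon)$. Then
$$z-o(1)\le N\le c\epsilon+o(1).\tag{2}$$
The upper bound follows by averaging. For the lower bound, mix that menu with $X$, giving $X$ probability $o(1)$.

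### A.2 Implementing a First-Best Assignment

**Lemma A.2 (Implementation).** *Assume (A2) and $T\ge2$. Partition the supported types into nonempty groups $1,\dots,n$. Let $M=\{m_1,\dots,m_n\}$ be a menu of $n$ items, let $\rho_1,\dots,\rho_n$ be lotteries over items, and let $\lambda\ge0$. Suppose that:*

**(a)** *if $\eta$ is in group $i$ and $x\in\operatorname{supp}\rho_i$, then $\eta$ chooses $x$ from $M\cup\{x\}$, and $x$ maximizes $v-\lambda r_\eta$ over $X$;*

**(b)** *if $\eta$ is in group $i$, then $j=i$ minimizes $\mathbb E_{x\sim\rho_j}\min_{y\in M\cup\{x\}}r_\eta(y)$;*

**(c)** *assigning $\rho_i$ to each group $i$ gives expected regret exactly $\epsilon$.*

*Then this assignment is the outcome of an equilibrium, and its value is $V^{\max}=\mathrm{FB}$.*

*Proof.* The assistant first reveals $M$, and group $i$ reports $m_i$. The resulting posteriors $q^i$ are distinct. In round two, at state $(M,q^i)$, the assistant draws $x\sim\rho_i$ and adds it if it is new. At every other state after round one, it adds nothing.

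At all other reporting decisions, every type reports the available item of highest priority. Off-path reports leave beliefs unchanged. Types of prior probability zero use any optimal report at $M$.

By (a), the outcome is the stated assignment, and by (c) it is feasible. Condition (b) gives user optimality at $M$ in round one. No other report affects the terminal menu.

Any assignment of lotteries with expected regret at most $\epsilon$ has value at most
$$\sum_\eta p(\eta)\max_x\big(v(x)-\lambda r_\eta(x)\big)+\lambda\epsilon.\tag{3}$$
By (a) and (c), our assignment attains (3). It is therefore first-best, and no feasible policy deviation improves on it. □

**Remark A.3 (Normalization).** We will perturb the payoffs and regrets of a fixed instance by $o(1)$ so that (a) and (b) hold. Each time, the groups' expected regrets converge to numbers that have mean $\epsilon$ and are not all equal.

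To obtain valid instances, subtract from each regret function its minimum. Divide all regrets by a common factor $1+o(1)$ so that they lie in $[0,1]$, and rescale $v$ affinely to span $[0,1]$. These changes preserve preferences, (b), and (a) with a rescaled $\lambda$.

Then move $o(1)$ prior mass between a group with limiting regret below $\epsilon$ and one with limiting regret above it, so that (c) holds exactly. Conditions (a) and (b) do not involve the prior. Every quantity has changed by $o(1)$, uniformly over menus and policies.

### A.3 Removing Ties

Fix $z\in[\epsilon,1]$. A *template* is an instance with types $1,\dots,n$ of positive probabilities $p_i$, distinct items $\phi_1,\dots,\phi_n$, and $n$ further *message items*. The message items come last in priority and have payoff $0$ and regret $1$ for every type. We require:

- **(T1)** $r_i(\phi_i)\le r_i(\phi_j)$ for all $i,j$, and $\phi_i$ maximizes $v-r_i$;
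- **(T2)** $\sum_ip_ir_i(\phi_i)=\epsilon$;
- **(T3)** $P(A)\le(z/\epsilon)R(A)$ for all menus, and some menu has $(P,R)=(z,\epsilon)$.

Under (A2), condition (T3) gives $N=z$. Lemma A.2, with $\lambda=1$ and point masses, gives
$$V^{\max}=W:=\sum_ip_iv(\phi_i).$$

Let $C_i$ consist of the items $\phi_j\ne\phi_i$ that type $i$ chooses from $\{\phi_i,\phi_j\}$. By (T1), these items tie with $\phi_i$ and precede it in priority. Call type $j$ *contested* if $\phi_j\in C_i$ for some $i$.

**Lemma A.4 (Splitting).** *Fix $T\ge2$ and a template in which the numbers $r_i(\phi_i)$ are less than $1$ and not all equal. There is a sequence of instances satisfying (A1) and (A2), each with a best equilibrium, such that:*

**(i)** *$V^{\max}\to W$ and $N\to z$;*

**(ii)** *$\beta_0$ tends to the mass of contested types, and every type is $\delta$-determinate with $\delta\to0$;*

**(iii)** *if each $r_i$ is nondecreasing along the priority order, then $\mathrm{OPT}\to z$.*

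*Proof.* **Construction.** Let $L\to\infty$. Replace each item $x$ by copies $(x,l)$ for $1\le l\le L$. Replace each type $i$ by subtypes $(i,h)$ for $1\le h\le L$, each of mass $p_i/L$. These subtypes form group $i$.

Order the copies first by the priority of $x$ and then by $l$. Let $\operatorname{pos}(x,l)\le|X|L$ be the position in this order, and set
$$v'(x,l)=v(x)+L^{-5}\operatorname{pos}(x,l),$$
$$r'_{i,h}(x,l)=r_i(x)+L^{-1}\mathbf 1\{x\in C_i,\ l=h\}+L^{-5}\operatorname{pos}(x,l).$$
Call the middle term the *penalty*. For large $L$, the three terms lie on separate scales. Since the last is injective, preferences are strict.

Let $M$ consist of the first copies of the message items. If $j$ is contested, let $\rho_j$ put probability $L^{-2}$ on each $(\phi_j,l)$ with $l\ge2$ and the rest on $(\phi_j,1)$. Otherwise, let $\rho_j$ be the point mass at $(\phi_j,1)$.

**Equilibrium.** Every subtype prefers every copy of every $\phi_j$ to all items in $M$. For unpenalized copies this follows from $r_i\le1$ and the ordering. For penalized copies it follows from $r_i(\phi_j)=r_i(\phi_i)<1$. Also, $v'-r'_{i,h}$ equals $v-r_i$ minus the penalty, and copies of $\phi_i$ carry no penalty for group $i$. Thus (a) of Lemma A.2 holds with $\lambda=1$.

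For (b), suppose subtype $(i,h)$ reports $j\ne i$. There are three cases.

- If $r_i(\phi_j)>r_i(\phi_i)$, the deviation loses for large $L$.
- If these regrets tie and $\phi_i$ comes first, every copy of $\phi_i$ is better than every copy of $\phi_j$.
- Otherwise $\phi_j\in C_i$. The expected penalty is at least $L^{-3}$, while the position term saves at most $|X|L^{-4}$.

Remark A.3 and Lemma A.2 now give a best equilibrium with value tending to $W$. Its lotteries give (ii).

**Non-adaptive value.** Take any menu $A'$ of copies, and let $A$ be the set of underlying items. For $x\in A$, let $l_x$ be the least index of a copy of $x$ in $A'$.

Suppose $h$ differs from all the $l_x$, and type $i$ chooses $x$ from $A$. Then $(i,h)$ chooses $(x,l_x)$ from $A'$, since this copy is best before penalties and is itself unpenalized. The excluded subtypes have mass at most $|X|/L$. Hence the payoff and regret of $A'$ are within $o(1)$ of those of $A$, uniformly. By (T3) and (2), $N\to z$.

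**Truthful value.** Assume each $r_i$ is nondecreasing. Then $(i,h)$ reports the first available copy in the ordering whenever that copy's index is not $h$.

Fix a feasible truthful policy and condition on all its random choices. Consider the path on which every report is the first available copy. At most $T$ indices are reported along it. All subtypes with other indices follow this path and end at the same copy of some item $Z$.

Since $Z$ does not depend on the type, the policy has value at most $\mathbb E\,v(Z)+o(1)$ and regret at least $\mathbb E\,R(\{Z\})-o(1)$. By (T3), its value is at most $z+o(1)$. Together with $\mathrm{OPT}\ge N$, this proves (iii). □

## B OMITTED PROOFS FOR SECTION 3

### B.1 Proof of Theorem 3.1

The lower bound is (F1). Write $\beta=\beta_\delta$. The upper bound is trivial if $\beta=1$, so assume otherwise. For each supported $\delta$-determinate type $\eta$, let $\phi_\eta$ be its item of probability at least $1-\delta$. Let $\hat A$ be the set of these items.

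**Self-selection.** Take two such types $\eta,\eta'$. The equilibrium utility of $\eta$ is at most $(1-\delta)U_\eta(\phi_\eta)+\delta$. By imitating $\eta'$, it obtains a menu containing $\phi_{\eta'}$ with probability at least $1-\delta$. Thus (F2) gives
$$U_\eta(\phi_{\eta'})-U_\eta(\phi_\eta)\le\frac{\delta}{1-\delta}<\Delta.$$
By the definition of $\Delta$, either the two items coincide or $\eta$ strictly prefers $\phi_\eta$. Hence $\eta$ chooses $\phi_\eta$ from $\hat A$.

**Value.** The remaining types contribute at most $\beta$ to payoff or regret. Therefore
$$V\le(1-\delta)P(\hat A)+\delta+\beta,\qquad(1-\delta)R(\hat A)\le\epsilon+\beta.$$
Applying (1) and using $\ell_0\ge0$ yields
$$V\le\ell_0+s(\epsilon+\beta)+\delta+\beta=N+\delta+\beta(1+s).$$
The result follows from $s\le N/\epsilon$. □

### B.2 Proof of Proposition 3.2

Let $s=z/\epsilon>1$. For small $\beta>0$, set
$$p_2=\beta,\quad p_3=z+s\beta,\quad p_1=1-p_2-p_3,\quad e=\frac{\epsilon}{p_3}<1,\quad\theta=\frac{z}{p_2+p_3}.$$
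Use the following items, listed in priority order and followed by three message items.

| | $o$ | $u$ | $y$ | $g$ |
|---|---|---|---|---|
| $v$ | $0$ | $0$ | $\theta$ | $1$ |
| $r_1$ | $0$ | $0$ | $1$ | $1$ |
| $r_2$ | $0$ | $1$ | $0$ | $1$ |
| $r_3$ | $0$ | $1$ | $e$ | $e$ |

The assignment $(\phi_1,\phi_2,\phi_3)=(u,y,g)$ satisfies (T1) and (T2). For (T3), message items are chosen only when nothing else is available. Menus containing $o$, or containing neither $y$ nor $g$, have $P=0$. The remaining cases are as follows.

| Menu | $P$ | $R$ |
|---|---|---|
| $\{u,y\}$ or $\{u,y,g\}$ | $z$ | $\epsilon$ |
| $\{u,g\}$ | $z+s\beta$ | $\epsilon+\beta$ |
| $\{y\}$, $\{g\}$, or $\{y,g\}$ | at most $1$ | at least $\epsilon+p_1$ |

The first two rows satisfy $P=sR$. The last satisfies $P\le sR$ for small $\beta$, because $s(\epsilon+p_1)\to z+s(1-z)>1$.

Only type 2 is contested, and $W=z+\beta(s+\theta)$. Lemma A.4 gives strict instances with $N\to z$, $\beta_0\to\beta$, and $(V-N)/\beta_0\to s+\theta$. Since $\theta\to1$ as $\beta\to0$, a diagonal sequence proves the claim. □

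## C OMITTED PROOFS FOR SECTION 4

### C.1 Proof of Theorem 4.1

Lemma A.1 gives $N\ge\epsilon$. Take $\ell_0$ and $s$ from that lemma, and define the concave nondecreasing function
$$G(\ell)=\int_0^1\min\{1,\ell+s\kappa u\}\,du.$$

**Step 1: Deterministic assignments.** Let $\phi$ assign one item to each supported type. Let $\bar r$ be its expected regret, which may exceed $\epsilon$, and put $\ell=\ell_0+s\bar r$. We claim that its value is at most $G(\ell)$.

Number the types so that $v_j:=v(\phi_j)$ is nondecreasing, and let $F_j=\sum_{i<j}p_i$. The menu $\{\phi_j,\dots,\phi_K\}$ has payoff at least $v_j$. Its regret is at most $\bar r+F_j$, since every type $i\ge j$ can still choose $\phi_i$. Thus (1) gives
$$v_j\le\min\{1,\ell+sF_j\}.\tag{4}$$
This proves the claim if $K=1$, $s=0$, or $\ell\ge1$.

Otherwise, put $d=(1-\ell)/s$ and $f_j=\min\{d,F_j\}$, so that (4) reads $v_j\le\ell+sf_j$. The sequence $f_j$ is nondecreasing, with $f_1=0$. Summation by parts and the Cauchy–Schwarz inequality give
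$$\begin{aligned}
\sum_jp_jf_j&=\sum_{j=2}^K(f_j-f_{j-1})(1-F_j)\le\sum_{j=2}^K(f_j-f_{j-1})(1-f_j)\\
&=f_K-\frac{f_K^2}{2}-\frac12\sum_{j=2}^K(f_j-f_{j-1})^2\le f_K-\frac{f_K^2}{2\kappa}.
\end{aligned}$$
Over $0\le f_K\le d$, the last expression is largest at $\min\{d,\kappa\}$, where it equals $\int_0^1\min\{d,\kappa u\}\,du$. Multiplying by $s$ and adding $\ell$ proves the claim.

**Step 2: Lotteries.** Take a first-best assignment and draw an item independently from each type's lottery. The resulting random assignment has $\mathbb E\,\ell\le\ell_0+s\epsilon=N$. By Step 1, Jensen's inequality, and $s\le N/\epsilon$,
$$\mathrm{FB}\le\mathbb E\,G(\ell)\le G(N)\le\Phi_K(N).$$
The remaining statements follow from (F1) and (F3). □

### C.2 Proof of Theorem 4.2

**The staircase template.** Fix a finite $K\ge2$ and $\epsilon\le z<1$, and write $s=z/\epsilon$. Choose
$$0<\alpha\le\alpha^*:=\min\{\kappa,(1-z)/s\}.$$
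Set $p_i=\alpha/(K-1)$ for $i<K$ and $p_K=1-\alpha$. Let $F_j=\sum_{i<j}p_i$ and $v_j=z+sF_j\le1$. We have
$$p_K\ge1-\epsilon/z+\epsilon\ge\epsilon,\qquad p_Kv_K=s\big(\epsilon+\alpha(p_K-\epsilon)\big)\ge s\epsilon,\tag{5}$$
and $p_K>\epsilon$ when $z>\epsilon$.

The items, in priority order, are $x_0,\dots,x_{K+1}$, followed by message items $m_1,\dots,m_K$. Set $v(x_0)=0$, $v(x_j)=v_j$ for $1\le j\le K$, and $v(x_{K+1})=1$. A type $i<K$ has $r_i(x_j)=\mathbf 1\{j>i\}$. Type $K$ has regret $0$ at $x_0$, regret $\epsilon/p_K$ at $x_1,\dots,x_K$, and regret $1$ at $x_{K+1}$.

Assign $\phi_i=x_i$. Condition (T2) and the first part of (T1) are immediate. For $i<K$, the function $v-r_i$ is maximized at $x_i$. The same holds for $i=K$, because $v_K\ge\epsilon/p_K$ by (5).

All regrets are nondecreasing along the priority order, so every type chooses the first available item. It therefore suffices to check (T3) on singletons. For $1\le j\le K$,
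$$R(\{x_j\})=\epsilon+F_j=v_j/s,$$
and $j=1$ gives $(P,R)=(z,\epsilon)$. Each other item has payoff $0$ or expected regret $1$, and $s\ge1$. Thus (T3) holds.

Summing the arithmetic progression gives
$$W=z+s\Big(\alpha-\frac{\alpha^2}{2\kappa}\Big).$$
As $\alpha$ ranges over $(0,\alpha^*]$, the value $W$ ranges over $(z,\Phi_K(z)]$.

**Part (i).** Theorem 4.1 shows that every attainable pair lies in the stated set. The staircase attains each pair with $w>z$. Its truthful reports do not depend on the type, so every truthful policy induces a type-independent menu lottery and $\mathrm{OPT}=N$.

For $w=z$, take one type and two items with $(v,r)=(0,0)$ and $(1,\epsilon/z)$. Then $N=\mathrm{FB}=z$.

**Part (ii).** Suppose $\epsilon<z<w<\Phi_\infty(z)$. Choose $K$ with $w\le\Phi_K(z)$, and take the staircase with $W=w$. Its assigned regrets are $0$ and $\epsilon/p_K<1$, so all parts of Lemma A.4 apply. Such pairs $(z,w)$ are dense in the stated set, and a diagonal sequence handles the others.

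**Part (iii).** Take $\alpha=\alpha^*$, and keep the staircase's items, payoffs, and prior. Define
$$\lambda=\frac1\epsilon\sum_{i\ge2}p_iv_i,\qquad e_1=0,\qquad e_i=v_i/\lambda\quad(i\ge2).$$
By (5), $\lambda\ge s>1$. The numbers $e_i$ are therefore less than $1$. They are increasing and have mean $\epsilon$.

Give type $i$ regret $0$ at $x_0$, regret $e_i$ at $x_1,\dots,x_i$, and regret $1$ afterward. Then $x_1$ maximizes $v-\lambda r_1$. For $i\ge2$, both $x_0$ and $x_i$ maximize $v-\lambda r_i$, with value zero.

Let $\gamma\to0$, and let $\operatorname{pos}$ denote position in the priority order. Add $\gamma\operatorname{pos}$ to every regret function and $\lambda\gamma\operatorname{pos}$ to $v$. All types now rank items strictly in priority order, and each $v-\lambda r_i$ is unchanged.

Let $M$ consist of the message items. Let $\rho_i$ put probability $(i-1)\sqrt\gamma$ on $x_0$ and the rest on $x_i$. Condition (a) of Lemma A.2 holds. If type $i$ reports $j$, its expected regret increases by
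$$(i-j)e_i\sqrt\gamma+O(\gamma)\quad\text{if }j<i,\qquad\qquad1-e_i+O(\sqrt\gamma)\quad\text{if }j>i.$$
Both are positive for small $\gamma$, which gives (b). Remark A.3 and Lemma A.2 yield $V^{\max}\to\Phi_K(z)$. The common ranking gives $\mathrm{OPT}=N$.

It remains to bound $N$. Since the $e_i$ increase and have mean $\epsilon$, we have $\sum_{i<j}p_ie_i\le\epsilon F_j$. Before the perturbation, for $1\le j\le K$,
$$R(\{x_j\})=\epsilon+\sum_{i<j}p_i(1-e_i)\ge\epsilon+(1-\epsilon)F_j\ge(1-\epsilon)\frac{v_j}{s}.$$
The menu $\{x_1\}$ still has $(P,R)=(z,\epsilon)$. Thus (2) applies with $c=s/(1-\epsilon)$. When $K=2$, the unperturbed instance is the staircase itself, so (2) applies with $c=s$. □

### C.3 Proof of Corollary 4.3

The ratio $\Phi_K(z)/z=\int_0^1\min\{1/z,\,1+\kappa u/\epsilon\}\,du$ is nonincreasing in $z$. Theorem 4.1 therefore bounds all three ratios by $\Gamma_K$. For the first two ratios, the stated lower bounds follow from Theorem 4.2 by letting $z\downarrow\epsilon$.

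For the third, take the staircase with $z>\epsilon$ and $\alpha=\alpha^*$. Replace each regret equal to $1$ at an item $x_j$ by $1-2\gamma$, and set $r_i(m_i)=1-\gamma$. When the assistant reveals the message items, type $i$ truthfully reports $m_i$. Adding $x_i$ then gives value $\Phi_K(z)$ and regret $\epsilon$. By (2), $N\to z$ as $\gamma\to0$. Now let $z\downarrow\epsilon$, and let $K\to\infty$ for the unrestricted case.

Finally, Theorems 4.1 and 4.2(ii) identify both additive suprema with the maximum over $z\in[\epsilon,1]$ of
$$\Phi_\infty(z)-z=1+\epsilon-\frac{(2+\epsilon)z}{2}-\frac{\epsilon}{2z}.$$
Over $z>0$, the maximizer is $\sqrt{\epsilon/(2+\epsilon)}$. It lies in $[\epsilon,1]$ when $\epsilon\le\sqrt2-1$ and gives the stated value. □

## D OMITTED PROOFS FOR SECTION 5

We prove the two directions of Theorem 5.1.

**(ii)⇒(i).** Fix an equilibrium. Stop the interaction when the menu first contains at least two items, or at the end if this never happens. Let $H$ be the history and $B$ the menu at that point. All earlier reports were forced, so $H$ is independent of the type.

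Conditional on $H$, we construct a menu lottery that reproduces each supported type's distribution of terminal items. This is immediate if $B$ is a singleton, so assume $|B|\ge2$.

Let $Q_\eta$ be the set of items that $\eta$ prefers to everything in $B$. The terminal item of $\eta$ is either in $Q_\eta$ or is its favorite in $B$. If $x\in Q_i\cap Q_j$ for distinct types $i,j$, then $Q_i=Q_j=\{x\}$. Otherwise, a second item of $Q_i$ or $Q_j$, together with $x$ and two items of $B$, would form a conflict. Hence the distinct nonempty sets $Q_\eta$ are disjoint.

Suppose two supported types share the set $\{x\}$. Each one's expected utility is a strictly increasing function of the probability that $x$ is eventually revealed. Each can imitate the other from $H$ onward. By (F2), they receive $x$ with the same conditional probability.

For each distinct nonempty set $Q$ belonging to a supported type, choose one such type. Draw an item from its conditional terminal distribution, and add the item to $B$. For any supported $\eta$, the only added item that can lie in $Q_\eta$ is the one drawn for $Q_\eta$. Thus every supported type has its conditional equilibrium distribution.

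Averaging over $H$ gives a type-independent menu lottery with the equilibrium's payoff and regret. The equilibrium value is therefore at most $N$, and (F1) gives equality.

**(i)⇒(ii).** Suppose $i,j,a,b,x,y$ form a conflict. Choose two types, called 1 and 2, and an item $w$ as follows.

- If $x$ is not the favorite of $j$, take types $(i,j)$ and $w=x$.
- Otherwise, if $x$ is not the favorite of $i$, take types $(j,i)$ and $w=x$.
- If $x$ is the favorite of both, take types $(j,i)$ and $w=y$.

Let $o$ be the favorite of type 2, and name $a,b$ so that type 2 prefers $a$ to $b$. The items $o,w,a,b$ are distinct, and type 1 ranks $w$ above both $a$ and $b$. In addition,
$$\text{type 2 prefers }w\text{ to }a,\quad\text{or}\quad\text{type 1 prefers }o\text{ to }w.\tag{6}$$

*An equilibrium.* Give each of these two types probability $1/2$. Set $v(a)=1$, $v(w)=1/2$, and $v=0$ elsewhere. Choose regrets consistent with the rankings such that:

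- $r_1\le1/10$ at $w$ and at all items above it, and $r_1\ge9/10$ below it;
- $r_2(o)=0$, and $r_2\ge9/10$ elsewhere.

Let $\lambda=1/r_2(a)\in[1,10/9]$. The unique maximizer of $v-\lambda r_1$ is $w$, which scores at least $7/18$ while every other item scores at most $1/10$. The maximizers of $v-\lambda r_2$ are exactly $o$ and $a$.

Take $M=\{a,b\}$. Let $\rho_1$ be the point mass at $w$, and let $\rho_2$ be uniform on $\{o,a\}$. Let $\epsilon\in(0,1)$ be the resulting expected regret. Conditions (a) and (c) of Lemma A.2 hold.

For (b), type 1 has regret at most $1/10$ and would have at least $9/20$ after deviating. Type 2 has regret at most $1/2$ and would have at least $9/10$. The lemma therefore gives an equilibrium of value $1/2$.

*Failure of collapse.* Suppose a feasible menu lottery also had value $1/2$. It would attain (3). Hence type 1 would always choose $w$, and type 2 would always choose $o$ or $a$. The value $1/2$ would then force type 2 to choose each with probability $1/2$.

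This contradicts (6). Under its first alternative, the presence of $w$ prevents type 2 from choosing $a$. Under its second, type 1 chooses $w$ only when $o$ is absent. Thus $N<1/2$, and (i) fails. □
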